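# A Short Proof of Generic Identifiability of Diploid 3D Genome Structure from Three-Way Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diploid cell carries two copies of each genomic locus, and contact experiments usually cannot tell them apart. In a noiseless distance model, Belyaeva, Kubjas, Sun and Uhler showed that pairwise data generically locate the two copies only as antipodal points of a sphere. Their main theorem asserts that a generic configuration is determined by these spheres, the distances between neighboring loci, and exact three-way contacts that cover both ends of every chromosome. We give a short proof, based on shrinking one locus onto a bead of its neighbor. The contact triples may overlap arbitrarily. We also find two exceptions, in which the assertion is false: a chromosome with a single locus, and a chromosome that is itself a contact triple meeting no other triple. Apart from these, uniqueness holds for all configurations realizing the contacts outside an algebraic subset of smaller dimension.

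## 1. Introduction

The folding of DNA in the nucleus is closely tied to gene regulation, and it is usually observed indirectly. Hi-C counts contacts between pairs of loci [9], while assays such as SPRITE also record contacts among three or more loci [10]. Distance-based methods convert such counts into distances and look for a Euclidean embedding [12]. For diploid organisms the data are typically *unphased*: they do not say which copy of a locus took part in a contact.

Several approaches to this reconstruction problem have been studied. Cauer et al. [4] fit a likelihood model with structural constraints. Belyaeva, Kubjas, Sun and Uhler [3] analyze identifiability from unphased data by distance geometry. Cifuentes et al. [5] prove finite identifiability results for a different, power-law model, and Dewar et al. [6] apply rigidity theory to haploid single-cell data.

We work in the model of [3]. Each locus $i\in[n]$ is represented by two beads $x_i,y_i\in\mathbb R^3$, and the pairwise measurements are
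$$
D_{ij}=\|x_i-x_j\|^2+\|x_i-y_j\|^2+\|y_i-x_j\|^2+\|y_i-y_j\|^2,\qquad i\ne j.
$$
For $n\geq 9$ these generically determine, up to a common isometry, the spheres with diameters $x_iy_i$ and nothing more. The main result of that paper [3, Theorem 4.1] takes the spheres as given. It adds the distances between consecutive beads and a set of three-way contacts covering the ends of the chromosomes, and it asserts that a generic configuration is then unique.

The only proof of this result that we know is the original one. It follows a branching family of candidate solutions from one end of a chromosome to the other. A sequence of perturbation arguments then shows that no two candidates are antipodal, that only one fits the far end, and that no two branches merge.

The proof given here never compares branches. It rests on one observation: *if both beads of a locus can be shrunk onto a bead of its neighbor while the equations stay solvable, then the neighbor is correctly placed* (Lemma 3.1). The shrinking is possible because the unknown beads turn out to be rational functions of the true ones. We apply this once to loci that lie in no contact and once to loci that do. It follows that an error is confined to a single contact triple, where it can be examined directly.

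Two elementary steps are shared with [3] and are reproved below: intersecting the three spheres of a contact, and solving for one locus from the previous one. Moving a vertex close to its neighbor is an idea from global rigidity, used by Tanigawa [11, Lemma 4.1] to extend a theorem proved in [8]. Tanigawa passes from the special position to all generic ones by the theorem of Gortler, Healy and Thurston [7]. Here rational formulas make that passage immediate, and no rigidity theory is needed.

The statement in [3] requires a small correction. It fails if a chromosome has one locus, or is itself a contact triple meeting no other triple. These are the only exceptions, and neither occurs if all chromosomes have at least four loci. The word "generic" also needs care, since the configurations realizing the contacts form a reducible variety. Outside the two exceptions, we prove uniqueness off an algebraic subset of smaller dimension (Corollary 4.2). More strongly, we prove it generically on every component in which the loci occupy distinct pairs of distinct points (Theorem 4.1). On other components it can fail (Example 4.6).

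Section 2 sets up the spheres and gives a short proof of the result on pairwise data, for centers in general position. The proof of the main theorem is independent of that result and occupies sections 3 and 4.

## 2. Spheres from pairwise distance constraints

As in [3], starred symbols refer to the true configuration and unstarred ones to the unknowns. Write
$$
x_i^*=c_i+u_i,\qquad y_i^*=c_i-u_i,
$$
and let $S_i$ be the sphere with center $c_i$ and radius $r_i=\|u_i\|$. The equations
$$
x_i+y_i=x_i^*+y_i^*,\qquad \|x_i\|^2+\|y_i\|^2=\|x_i^*\|^2+\|y_i^*\|^2\qquad (i\in[n]) \tag{2.1}
$$
say that $x_i$ and $y_i$ are antipodal on $S_i$. The following theorem explains their role. For $d\le3$ it corresponds to [3, Theorem 2.1], where genericity is omitted from the statement but used in the proof.

**Theorem 2.1.** *Let the beads lie in $\mathbb R^d$, let $n\ge 2d+3$, and suppose that any $d+1$ of the centers $c_i$ are affinely independent. A configuration satisfies $D_{ij}=D^*_{ij}$ for all $i\neq j$ if and only if it satisfies (2.1) after an isometry of $\mathbb R^d$.*

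The proof uses two disjoint blocks of indices, as do [3] and the identifiability argument of Anderson and Rubin in factor analysis [1].

*Proof.* Expanding gives $D^*_{ij}=4(\|c_i-c_j\|^2+r_i^2+r_j^2)$, which proves the "if" direction. Conversely, let a configuration with the same measurements have centers $c_k'$ and radii $r_k'$, and put $s_k=r_k'^2-r_k^2$. Then
$$
\|c_k'-c_l'\|^2-\|c_k-c_l\|^2+s_k+s_l=2s_k\delta_{kl}\qquad\text{for all }k,l.
$$
Let $\alpha,\beta\in\mathbb R^n$ have coordinate sum zero, and write $c(\alpha)=\sum_k\alpha_kc_k$, and likewise for $c'$. Multiplying by $\alpha_k\beta_l$ and summing yields
$$
c(\alpha)\cdot c(\beta)-c'(\alpha)\cdot c'(\beta)=\sum_k\alpha_k\beta_ks_k. \tag{2.2}
$$

Fix $i$ and a set $J\ni i$ of $d+2$ indices. Choose $\beta\ne0$ supported on $J$ with $c'(\beta)=0$. As $\alpha$ ranges over the zero-sum vectors supported off $J$, the vectors $c(\alpha)$ span $\mathbb R^d$. Hence (2.2) gives $c(\beta)=0$, and affine independence forces $\beta_i\neq0$. Taking $\alpha=e_i-e_l$ with $l\notin J$ now gives $s_i=0$.

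Thus all radii agree, and so do all distances between centers. The two families of centers therefore differ by an isometry. ∎

## 3. Constraints from neighboring loci

From now on the beads lie in $\mathbb R^3$. The set $[n]$ is partitioned into intervals, called *chromosomes*, and consecutive loci of one chromosome are *neighbors*. The second set of constraints is
$$
\|x_i-x_j\|^2=\|x_i^*-x_j^*\|^2,\qquad \|y_i-y_j\|^2=\|y_i^*-y_j^*\|^2\qquad(i,j\text{ neighbors}). \tag{3.1}
$$

By (2.1) we can write $x_i=c_i+v_i$ and $y_i=c_i-v_i$ with $\|v_i\|=\|u_i\|$. The sum and the difference of the two equations in (3.1) then give
$$
v_i\cdot v_j=u_i\cdot u_j,\qquad (c_j-c_i)\cdot(v_j-v_i)=(c_j-c_i)\cdot(u_j-u_i). \tag{3.2}
$$
For fixed $v_i$, both equations are linear in $v_j$.

Given a solution, call locus $i$ *correct* if $v_i=u_i$, and *wrong* otherwise. The next lemma is our test for correctness.

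**Lemma 3.1.** *Let $i,j$ be neighbors and let $Q\in\{x_i^*,y_i^*\}$. Hold $x_i^*,y_i^*,x_i,y_i$ fixed. Suppose that there is a sequence of positions $(x_j^*,y_j^*)\to(Q,Q)$ along which (2.1) for $j$ and (3.1) for $i,j$ have a real solution $(x_j,y_j)$. Then $i$ is correct.*

*Proof.* By symmetry assume $Q=x_i^*$. The sphere $S_j$ shrinks to $Q$, so $x_j\to Q$. Also $\|x_i-x_j\|=\|Q-x_j^*\|\to0$. Hence $x_i=Q$. ∎

## 4. Unique identifiability from three-way contacts

Let $I$ be a set of three-element subsets of $[n]$, called *triples*. The three-way constraint of [3] for a triple requires that one bead can be chosen from each of its loci so that the squared distances to their centroid sum to zero. Equivalently,
$$
\bigcap_{k\in T}\{x_k,y_k\}\neq\emptyset\qquad(T\in I). \tag{4.1}
$$
The system of [3, Theorem 4.1] consists of (2.1), (3.1) and (4.1). The true configuration is assumed to lie in the variety $V_I$ defined by (4.1).

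A *pattern* specifies, for each triple, which three beads coincide. These identifications divide the $2n$ beads into $s$ classes, which we call *sites*. They define a linear subspace $L\cong(\mathbb R^3)^s$, and $V_I$ is the union of these subspaces. A point of $L$ is *generic* if the $3s$ coordinates of its sites are algebraically independent over $\mathbb Q$.

Each locus is an edge joining the sites of its two beads. The pattern is *simple* if the resulting graph has no loops or parallel edges. Geometrically, the spheres $S_i$ at a generic point are then distinct and have positive radii.

**Theorem 4.1.** *Suppose that the first and last locus of every chromosome each lie in a triple of $I$. Let the true configuration be a generic point of a simple pattern. Then the system (2.1), (3.1), (4.1) has a unique solution in $(\mathbb R^3)^{2n}$ if and only if*

1. *no chromosome consists of one locus, and*
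2. *no chromosome is a triple of $I$ that is disjoint from all other triples.*

Every pattern of maximal dimension turns out to be simple. The result can therefore be stated without reference to patterns.

**Corollary 4.2.** *Suppose that the triples of $I$ cover the ends of all chromosomes and that conditions 1 and 2 hold. Then the system (2.1), (3.1), (4.1) has a unique solution for every true configuration in $V_I$ outside an algebraic subset of dimension less than $\dim V_I$.*

The proof of Theorem 4.1 uses three lemmas. Call a locus *anchored* if it lies in a triple, and *free* otherwise. Lemma 4.3 gives formulas for the anchored loci. Lemma 4.4 shows that free loci are correct, and Lemma 4.5 confines any remaining error to a triple.

Throughout, we fix a true configuration as in Theorem 4.1 and a solution of the system. We use genericity through the following standard fact. If a rational equation with coefficients in a field $F\subseteq\mathbb R$ holds at a tuple that is algebraically independent over $F$, then it holds wherever it is defined.

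The three loci of a triple $T$ occupy pairs of sites $\{P,A\}$, $\{P,B\}$, $\{P,C\}$. These four sites are distinct because the pattern is simple. Let $H$ be the orthogonal projection of $P$ onto the plane $ABC$. It is a rational function of the sites with rational coefficients, and by genericity $H\notin\{P,A,B,C\}$.

**Lemma 4.3.** *A point $z$ common to the pairs $\{x_k,y_k\}$, $k\in T$, equals $P$ or $H$. In particular, if $i\in T$ has sites $\{P,A\}$, then*
$$
x_i\in\{P,\ A,\ H,\ P+A-H\}.
$$

*Proof.* The point $z$ lies on the spheres with diameters $PA$, $PB$ and $PC$. So $z-P$ is orthogonal to $z-A$, $z-B$ and $z-C$. If $z\neq P$, the plane through $z$ orthogonal to $z-P$ therefore contains $A,B,C$, and $z=H$. Finally, $x_i$ is either $z$ or its antipode $P+A-z$. ∎

**Lemma 4.4.** *A free locus $j$ is correct, and so are both of its neighbors.*

*Proof.* A free locus is not the end of a chromosome, and it shares no site with another locus. Let $F$ be the field of real numbers that are algebraic over the coordinates of all sites other than $x_j^*,y_j^*$. The six coordinates of $c_j,u_j$ are algebraically independent over $F$.

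We first check that $v_{j-1},v_{j+1}\in F^3$. Let $h$ be the last anchored locus before $j$. For $h\le k<j$, let $K_k$ be the field generated by the true coordinates of the anchored loci and of the loci $h+1,\dots,k$. We claim that $v_k$ is algebraic over $K_k$. For $k=h$ this is Lemma 4.3. If it holds for $k-1$, then $c_k-c_{k-1}$ is not parallel to $v_{k-1}\ne0$, because $c_k$ is generic over $K_{k-1}$. So (3.2) confines $v_k$ to a line, on which $\|v_k\|^2=\|u_k\|^2$ is a quadratic equation. This proves the claim, and hence $v_{j-1}\in F^3$. The argument for $v_{j+1}$ is symmetric.

Now (3.2) gives three linear equations for $v_j$:
$$
\begin{gathered}
v_{j-1}\cdot v_j=u_{j-1}\cdot u_j,\qquad v_{j+1}\cdot v_j=u_{j+1}\cdot u_j,\\
(c_j-c_{j-1})\cdot(v_j-v_{j-1})=(c_j-c_{j-1})\cdot(u_j-u_{j-1}).
\end{gathered}\tag{4.2}
$$
This system is nonsingular. Indeed, if $v_{j+1}=\lambda v_{j-1}$, then $\lambda\in F$ and $(u_{j+1}-\lambda u_{j-1})\cdot u_j=0$, so $u_{j+1}=\lambda u_{j-1}$. This is impossible, since two different pairs of generic sites do not span parallel lines. Hence $v_{j-1},v_{j+1}$ span a plane defined over $F$, and this plane cannot contain $c_j-c_{j-1}$.

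By Cramer's rule, $v_j$ is a rational function of $(x_j^*,y_j^*)$ over $F$. With this function substituted, the equations (2.1) and (3.1) involving $j$ are identities. They thus have real solutions for a dense set of $(x_j^*,y_j^*)\in\mathbb R^6$, with both neighbors held fixed. By Lemma 3.1, both neighbors are correct. Then $u_j$ also solves (4.2), so $v_j=u_j$. ∎

**Lemma 4.5.** *If a locus $i$ of a triple $T$ has a neighbor $j\notin T$, then $i$ is correct.*

*Proof.* By Lemma 4.4 we may assume that $j$ is anchored. Then $x_i$ and $x_j$ are each given by one of the four formulas of Lemma 4.3, applied to $T$ and to a triple containing $j$, respectively. These formulas, together with the antipodes $y_i,y_j$, satisfy (2.1) and (3.1) for $i,j$ at one generic point of the pattern. Hence they do so at every generic point.

Let $i$ have sites $\{P,A\}$. For rational $t\in(0,1]$, move the sites as follows.

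- If $P$ is not a site of $j$, replace every site $W\ne P$ by $A+t(W-A)$.
- If $j$ has sites $\{P,W\}$, replace only $W$, by $P+t(W-P)$. Here $W\notin\{A,B,C\}$, because $j\notin T$ and the pattern is simple.

Each move is an invertible linear change of coordinates over $\mathbb Q$, so it preserves genericity. Each preserves $P$, $A$ and the plane $ABC$, and therefore also $H$, $x_i$ and $y_i$. As $t\to0$, both sites of $j$ tend to $A$ in the first case and to $P$ in the second. Lemma 3.1 applies. ∎

*Proof of Theorem 4.1.* Assume conditions 1 and 2, and suppose that some locus is wrong. By Lemma 4.4 it is anchored. Let $T$ be any triple containing a wrong locus $i$, and let $z$ be as in Lemma 4.3. By condition 1, $i$ has a neighbor $j$, and $j\in T$ by Lemma 4.5. Let the sites of $i$ and $j$ be $\{P,A\}$ and $\{P,B\}$.

If $z=P$, then $v_i=-u_i$ and $v_j=\pm u_j$. Since $u_i\cdot u_j\neq0$, (3.2) forces $v_j=-u_j$. Now (3.1) reads $\|y_i^*-y_j^*\|=\|x_i^*-x_j^*\|$. This means $A=B$ or $\|P-A\|=\|P-B\|$, contrary to genericity.

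Hence $z=H$, and all three loci of $T$ are wrong. By Lemma 4.5, $T$ contains all their neighbors, so it is a union of chromosomes. By condition 1 it is a single chromosome. Any triple meeting $T$ contains a wrong locus, so it too is a chromosome and equals $T$. This contradicts condition 2 and proves uniqueness.

Conversely, if a chromosome has one locus, exchanging its two beads gives a second solution. If a chromosome is a triple disjoint from all other triples, reflect its six beads in the plane through its three centers. This preserves all constraints and moves $P$, so it also gives a second solution. ∎

*Proof of Corollary 4.2.* Let $\kappa$ be the number of connected components of the hypergraph $([n],I)$, counting isolated loci. The graph of any pattern has $n$ edges and at most $\kappa$ components. So it has $s\le n+\kappa$ vertices, with equality only if it is a forest. The pattern that uses $x$-beads in every contact has $s=n+\kappa$. Thus $\dim V_I=3(n+\kappa)$, and every pattern that is not simple has smaller dimension.

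Now let $L$ be the subspace of a simple pattern, and let $N\subseteq L$ be the set where uniqueness fails. The Tarski–Seidenberg theorem [2, Chapter 2] states that a set defined by a first-order formula over the reals with rational coefficients is described by sign conditions on finitely many nonzero polynomials over $\mathbb Q$. Apply it to $N$. If none of these polynomials vanished at some point of $N$, then $N$ would contain an open subset of $L$, and hence a generic point. Theorem 4.1 excludes this, so $N$ lies in a proper algebraic subset of $L$. There are finitely many patterns, and the corollary follows. ∎

The last example shows that generic uniqueness cannot be demanded on every component of $V_I$.

**Example 4.6.** Take one chromosome with five loci and $I=\{\{1,2,4\},\{2,4,5\}\}$. Conditions 1 and 2 hold. The pattern
$$
x_1^*=x_2^*=x_4^*,\qquad y_2^*=y_4^*=y_5^*
$$
defines a component of dimension $18$, whereas $\dim V_I=21$. It is not simple, since loci 2 and 4 coincide in both copies. At a generic point, reflecting $x_3^*$ and $y_3^*$ in the plane through $x_2^*,y_2^*,c_3$ gives a second solution.

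## 5. Discussion

The proof separates the roles of the two kinds of added constraints. A contact makes its three loci rational functions of the true beads. The distances to two neighbors do the same for a free locus, over a field that does not involve that locus. In both cases the equations survive when a locus shrinks to a point, and there the solution can be read off. The contacts at the chromosome ends are used only to place every free locus between two anchored ones.

As in the identifiability theorem of [3], all distances and contacts are assumed exact, and we make no claim about stability under noise or about reconstruction algorithms. We have also not classified which of the lower-dimensional, nonsimple patterns are identifiable. A natural next question is whether the argument extends to positive three-way distances, for which the formulas of Lemma 4.3 are no longer available.
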